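\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The speed of Jeffreys's law\\ for general games of prediction:\\ an integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Jeffreys's law says that when two predictors keep disagreeing,
  a third can get arbitrarily far ahead of the worse of them.
  We ask how fast this lead can be made to grow with the accumulated disagreement.
  One integral test gives the answer for every convex game with bounded losses
  and every bounded symmetric measure of disagreement.
  The test is sharp up to a factor arbitrarily close to 1, even if randomization is allowed.
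  For the absolute loss, with $V$ the sum of the squared differences between the predictions,
  a lead of $\sqrt V/\ln^pV$ can be maintained if and only if $p>1$.
\end{abstract}

\section{Introduction}

This paper is about the quantitative side of Jeffreys's law,
in the form given to it by Dawid and Vovk \cite{DV}.
Two Predictors and a Sceptic predict the same outcomes,
and Sceptic tries to turn the Predictors' disagreement into a lead over the worse of them.
We would like to know how large a lead he can guarantee, at all times,
as a function of the disagreement seen so far.
We call such a function an \emph{attainable speed}.

Section~\ref{sec:examples} gives the definitions and describes the attainable speeds in two examples.
In the absolute-loss game they stop just short of the square root.
In a family of strictly convex games every critical exponent in $[1/2,1)$ occurs,
each with its own logarithmic correction.

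Section~\ref{sec:test} states the main result.
With a game and a measure of disagreement we associate a function $\mu$ of one real variable,
defined in terms of a single step of the game.
Up to a factor arbitrarily close to 1,
a concave speed $g$ is attainable exactly when
$\int^\infty\sqrt{\mu(g')}\,d\sqrt g$ converges.
The two halves of this statement are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

In Section~\ref{sec:specific} we compute $\mu$ for the examples.
Section~\ref{sec:general} draws consequences for all bounded convex games.
One of them is that Jeffreys's law cannot be slow:
if Sceptic can make his lead tend to infinity whenever the total disagreement $V$ does,
he can keep it above $\sqrt V/\ln^2V$ for large $V$.

Jeffreys's law goes back to Blackwell and Dubins \cite{BD} and Dawid \cite{Dawid}.
Quantitative versions are known for the log loss \cite{VovkMerging}
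and for Bregman divergences \cite{VovkLeading};
see \cite{VovkLong} for recent work on long-term forecasts.
The closest results are those of \cite{DV}.
Proposition~6 there gives a lead linear in the cumulative Hellinger distance of the game.
For the absolute loss that distance vanishes,
and Proposition~1 there gives a weak form of the law with no speed.
Our strategy for Sceptic builds on both.
Performance relative to the worst expert is studied in \cite{EKMW},
and Cover's fixed-horizon analysis \cite{Cover} yields a lead of order $\sqrt N$
over the worse of two constant binary predictors at a time $N$ known in advance.
We borrow the mixing of threshold strategies from \cite{Insuring},
and the use of a stopped random walk for time-uniform lower bounds from \cite{HLPR}.
The definition of $\mu$ resembles the Bernstein conditions
that govern regret to the best expert \cite{KGE}.
For the absolute loss our test takes the same form as Hirsch's test \cite{Hirsch}
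for the running maximum of a random walk.

\section{Speeds and examples}
\label{sec:examples}

We use the setting of \cite{DV}.
A game consists of a set $\Omega$ of outcomes, a set $\Gamma$ of predictions,
and a loss function $\ell:\Omega\times\Gamma\to\R$.
Step $n=1,2,\ldots$ has three moves, each visible to everybody:
\begin{enumerate}
\item the two Predictors choose $\gamma_n^{[1]},\gamma_n^{[2]}\in\Gamma$;
\item Sceptic chooses $\tilde\gamma_n\in\Gamma$;
\item Nature chooses $\omega_n\in\Omega$.
\end{enumerate}
The total losses of the Predictors and Sceptic over the first $N$ steps
are $L_N^{[1]}$, $L_N^{[2]}$, and $\tilde L_N$.

A \emph{discrepancy} is a function $\rho(\omega,\gamma_1,\gamma_2)\ge0$
that is symmetric in $\gamma_1,\gamma_2$ and not identically zero.
Often it will not depend on $\omega$.
Sceptic's \emph{lead} and the Predictors' \emph{disagreement} are
\[
  W_N:=\max\left(L_N^{[1]},L_N^{[2]}\right)-\tilde L_N,
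  \qquad
  V_N:=\sum_{n=1}^N\rho_n,
\]
where $\rho_n:=\rho(\omega_n,\gamma_n^{[1]},\gamma_n^{[2]})$.

A \emph{speed} is a continuous, concave, and unbounded function
$g:[0,\infty)\to[0,\infty)$ with $g(0)=0$.
Its right derivative $g'$ is nonincreasing, and $0<g'(v)\le g(v)/v$ for $v>0$.
A speed is \emph{attainable} if there are a strategy for Sceptic and a constant $C$
such that, in every play,
\[
  W_N\ge g(V_N)-C\quad\text{for all }N.
\]
Only the values of $g$ at large arguments matter, and in examples we specify only those.
If some speed is attainable, Sceptic can guarantee
\begin{equation}\label{eq:qualitative}
  \sum_{n=1}^\infty\rho_n<\infty
  \quad\text{or}\quad
  \lim_{N\to\infty}W_N=\infty.
\end{equation}
This is the strong form of what \cite{DV} calls a level 2 Jeffreys theorem.

In the \emph{absolute-loss game} $\Omega=\Gamma=\R$ and $\ell(\omega,\gamma)=|\omega-\gamma|$.
Its bounded version has $\Omega=\Gamma=[0,1]$.

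\begin{proposition}\label{prop:absolute}
  In the absolute-loss game, bounded or not, with $\rho=(\gamma_1-\gamma_2)^2$,
  a speed $g$ is attainable if and only if
  \begin{equation}\label{eq:hirsch}
    \int_1^\infty\frac{g(v)}{v^{3/2}}\,dv<\infty.
  \end{equation}
\end{proposition}

For this game \cite{DV} proves a level 1 theorem and refutes level 3.
Proposition~\ref{prop:absolute} shows in passing that level 2 holds.

For $q>2$, the \emph{penalized linear game} has
$\Omega=\{-1,1\}$, $\Gamma=[-1/2,1/2]$, and
$\ell(\omega,\gamma)=|\gamma|^q/q-\omega\gamma$.

\begin{proposition}\label{prop:penalized}
  In the penalized linear game, let $\rho=|\gamma_1-\gamma_2|^r$ with $2\le r<q$,
  and set $\alpha:=(q-2)/(2q-r-2)$.
  A speed $g$ is attainable if and only if
  \begin{equation}\label{eq:power}
    \int_1^\infty\left(\frac{g(v)}{v^\alpha}\right)^{\frac1{2(1-\alpha)}}\frac{dv}{v}<\infty.
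  \end{equation}
  In particular, $v^\alpha/\ln^pv$ is attainable if and only if $p>2(1-\alpha)$.
\end{proposition}

Both propositions are proved in Section~\ref{sec:specific}.

\subsection*{Counterexample}

The Predictor who attains the maximum in $W_N$ may change with $N$.
A level 3 Jeffreys theorem asserts that Sceptic's lead over one fixed Predictor tends to infinity.
Such theorems hold for the bounded square loss and the log loss \cite{DV},
but they have no speed, which is why we study $W_N$.

\begin{proposition}
  Suppose that $\inf_\omega\rho(\omega,\gamma_1,\gamma_2)>0$
  and that, for $k=1,2$, no prediction has a smaller loss than $\gamma_k$ at every outcome.
  For every speed $g$ and every strategy for Sceptic there is a play with $V_N\to\infty$ and
  \[
    \liminf_{N\to\infty}\frac{L_N^{[k]}-\tilde L_N}{g(V_N)}\le0,\qquad k=1,2.
  \]
\end{proposition}

\begin{proof}
  Let Predictor $k$ always choose $\gamma_k$, so that $V_N\to\infty$.
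  For either $k$, Nature can prevent $L_N^{[k]}-\tilde L_N$ from increasing for as long as she likes.
  She does so for $k=1$ until the ratio is below $1$,
  then for $k=2$ until the ratio is below $1/2$,
  then for $k=1$ until it is below $1/3$, and so on.
\end{proof}

\section{The integral test}
\label{sec:test}

From now on, except in one marked place in Section~\ref{sec:specific},
$\ell$ and $\rho$ take values in $[0,1]$.
Other bounds are handled by shifting $\ell$ and rescaling $\ell$ and $\rho$.
We also assume that the game is \emph{convex} in the sense of \cite{DV}:
the functions on $\Omega$ that dominate $\ell(\cdot,\gamma)$ for some $\gamma$,
called superpredictions, form a convex set.
No topology on $\Omega$ or $\Gamma$ is needed.

Let $\Sigma$ be the set of $\lambda:\Omega\to\R$
such that $\lambda+\delta$ is a superprediction for every $\delta>0$.
This set is convex and closed under uniform limits,
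and it contains every function that dominates one of its elements.

Given two predictions $\gamma_1$ and $\gamma_2$, define functions on $\Omega$ by
\[
  m:=\frac{\ell(\cdot,\gamma_1)+\ell(\cdot,\gamma_2)}2,
  \qquad
  s:=\frac{\ell(\cdot,\gamma_1)-\ell(\cdot,\gamma_2)}2,
\]
and abbreviate $\rho(\cdot,\gamma_1,\gamma_2)$ to $\rho$.
Call $(\eta,z)\in[0,\infty)^2$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
  m+\eta s^2-z\rho\in\Sigma
  \quad\text{for all }\gamma_1,\gamma_2\in\Gamma.
\end{equation}
In words, if Sceptic is given a subsidy of $\eta s^2$,
he can beat the Predictors' mean loss by $z\rho$.
The feasible pairs form a closed convex set containing $(0,0)$.
Feasibility is preserved when $\eta$ increases or $z$ decreases.
The \emph{modulus} of the game and the discrepancy is
\[
  \mu(z):=\inf\{\eta\ge0:(\eta,z)\text{ is feasible}\}\in[0,\infty].
\]
It is convex and nondecreasing, $\mu(0)=0$, and the infimum is attained when finite.

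The negative half of our result allows Sceptic to randomize.
A \emph{record} is a finite or infinite sequence of triples
$(\gamma_n^{[1]},\gamma_n^{[2]},\omega_n)$.
A \emph{randomized strategy} is a strategy drawn at random.
We require that, for each record, $\ell(\cdot,\tilde\gamma_n)$ be a strongly measurable
random element of the space of bounded functions with the supremum norm.
This holds whenever $\tilde\gamma_n$ is a discrete random variable,
and in our bounded examples whenever it is a Borel one.
The mean of $\ell(\cdot,\tilde\gamma_n)$ given any event of positive probability
then belongs to the closed convex set $\Sigma$.

\begin{theorem}\label{thm:main}
  Let $g$ be a speed, and consider the integral
  \begin{equation}\label{eq:test}
    \int_a^\infty\sqrt{\mu(g'(v))}\;d\sqrt{g(v)}.
  \end{equation}
  \begin{enumerate}
  \item[(a)]
    If it is finite for some $a>0$, then $cg$ is attainable for every $c\in(0,1)$.
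  \item[(b)]
    If it is infinite for every $a>0$, then $cg$ is not attainable for any $c>1$.
    Moreover, for every randomized strategy for Sceptic there is an infinite record
    for which $V_N\to\infty$ and
    \[
      \liminf_{N\to\infty}\frac{W_N}{g(V_N)}\le1
      \quad\text{almost surely}.
    \]
  \end{enumerate}
\end{theorem}

We say that the test \emph{converges} in case (a) and \emph{diverges} in case (b).

\subsection*{Notation for the proofs}

Let $m_n$ and $s_n$ be the values at $\omega_n$ of the functions $m$ and $s$
formed from $\gamma_n^{[1]},\gamma_n^{[2]}$. Thus $|s_n|\le1/2$. Set
\[
  S_N:=\sum_{n=1}^Ns_n,
  \qquad
  Z_N:=\sum_{n=1}^Nm_n-\tilde L_N,
  \qquad\text{so that}\quad
  W_N=Z_N+|S_N|.
\]

For a speed $g$ and $j=0,1,\ldots$, put $v_j:=g^{-1}(2^j)$ and $\mu_j:=\mu(g'(v_j))$.
Concavity gives $v_{j+1}\ge2v_j$.
The function $\mu(g'(v))$ is nonincreasing,
so the part of (\ref{eq:test}) over $[v_j,v_{j+1}]$ lies between
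$(\sqrt2-1)\sqrt{2^j\mu_{j+1}}$ and $(\sqrt2-1)\sqrt{2^j\mu_j}$.
Hence the test converges if and only if
\begin{equation}\label{eq:series}
  \sum_{j\ge J}\sqrt{2^j\mu_j}<\infty\quad\text{for some }J.
\end{equation}

\section{Attainable speeds}
\label{sec:upper}

Part (a) follows from an explicit inequality.
It says that Sceptic can pursue many targets at once,
and that a target $y$ pursued with subsidy $\eta$
uses up an amount of order $\sqrt{y\eta}$ of a fixed budget.

\begin{proposition}\label{prop:explicit}
  Let $\epsilon\in(0,1)$.
  For $j$ in a countable set, let $(\eta_j,z_j)$ be feasible and let $y_j\ge1$.
  If $3\sum_j\sqrt{y_j\eta_j}\le\epsilon$,
  Sceptic has a strategy that guarantees, for all $N$ and $j$,
  \begin{equation}\label{eq:explicit}
    W_N\ge\min\bigl(y_j,\,(1-\epsilon)z_jV_N\bigr)-\epsilon.
  \end{equation}
\end{proposition}

As in Section~5 of \cite{DV},
Sceptic leans towards the Predictor who is losing,
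by an amount given by the slope of a convex function of $S_n$.
The curvature of that function supplies the subsidy.
Here the function changes with time:
when $|S_n|$ reaches a threshold,
a quadratic term is replaced by a linear one, and this secures a gain.

\begin{proof}
  Put $w_j:=\sqrt{y_j\eta_j}$ and $R_j:=y_j/w_j\in[3,\infty]$.
  When $\eta_j>0$ we have $\eta_jR_j=w_j$.
  Call $j$ \emph{live} at time $n$ if $\max_{i\le n}|S_i|<R_j$, and \emph{dead} otherwise.
  Define
  \[
    F_n(x):=\sum_{j\text{ live at }n}\eta_jx^2+\sum_{j\text{ dead at }n}3w_j|x|,
    \qquad
    \Phi_n:=Z_n+F_n(S_n).
  \]
  The sums converge, since $\eta_j\le w_j$.
  For live $j$ we have $\eta_j|S_n|\le w_j$.
  Hence $F_n(S_n)\le|S_n|$, and so $W_n\ge\Phi_n$. Also $\Phi_0=0$.

  At step $n$, with ``live'' and ``dead'' referring to time $n-1$, set
  \begin{equation}\label{eq:u}
    u:=\sum_{j\text{ live}}2\eta_jS_{n-1}+\sum_{j\text{ dead}}3w_j\sign S_{n-1},
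  \end{equation}
  and let $\eta:=\sum_{j\text{ live}}\eta_j$ and $z:=\sup_{j\text{ live}}z_j$,
  with $z:=0$ if no index is live.
  Then $|u|\le\epsilon$ and
  \begin{equation}\label{eq:convex}
    F_{n-1}(S_n)-F_{n-1}(S_{n-1})\ge us_n+\eta s_n^2.
  \end{equation}
  The pair $(\eta,z_j)$ is feasible for each live $j$.
  Since the elements of $\Sigma$ are nonnegative and $\rho\not\equiv0$, the number $z$ is finite.
  By closedness, $(\eta,z)$ is feasible.

  The function $m+(u/\epsilon)s$ is a convex mixture of the Predictors' loss functions.
  Therefore
  \[
    (1-\epsilon)\left(m+\eta s^2-z\rho\right)+\epsilon\left(m+\frac u\epsilon s\right)\in\Sigma,
  \]
  and Sceptic can choose $\tilde\gamma_n$ with
  \[
    \ell(\cdot,\tilde\gamma_n)\le m+us+\eta s^2-(1-\epsilon)z\rho+\epsilon2^{-n}.
  \]
  Together with (\ref{eq:convex}), this gives
  \[
    \Phi_n-\Phi_{n-1}
    \ge(1-\epsilon)z\rho_n+\bigl(F_n(S_n)-F_{n-1}(S_n)\bigr)-\epsilon2^{-n}.
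  \]
  The difference in parentheses is a sum over the indices $j$ that die at step $n$.
  For each of them $R_j\le|S_n|\le2R_j$, so its contribution is
  \[
    3w_j|S_n|-\eta_jS_n^2\ge w_j|S_n|\ge y_j.
  \]
  Now sum over $n\le N$.
  If $j$ is dead at time $N$, we get $\Phi_N\ge y_j-\epsilon$.
  If $j$ is live, then $z\ge z_j$ at every step so far,
  and $\Phi_N\ge(1-\epsilon)z_jV_N-\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  Choose $\epsilon\in(0,1/2]$ with $(1-\epsilon)^2\ge c$.
  Apply Proposition~\ref{prop:explicit} to
  \[
    z_j:=g'(v_j),\qquad\eta_j:=\mu_j,\qquad y_j:=2^{j+1}/\epsilon,\qquad j\ge J.
  \]
  By (\ref{eq:series}), its condition holds when $J$ is large enough.

  Suppose $2^j\le\epsilon g(V_N)<2^{j+1}$ for some $j\ge J$.
  Then $y_j\ge g(V_N)$, and by concavity
  \[
    g(V_N)\le2^j+z_j(V_N-v_j)\le\epsilon g(V_N)+z_jV_N.
  \]
  So $z_jV_N\ge(1-\epsilon)g(V_N)$, and (\ref{eq:explicit}) gives $W_N\ge cg(V_N)-\epsilon$.
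  In the remaining case $g(V_N)<2^J/\epsilon$, and (\ref{eq:explicit}) gives $W_N\ge-\epsilon$.
  Thus $C:=2^J/\epsilon+\epsilon$ works.
\end{proof}

\section{Unattainable speeds}
\label{sec:lower}

The Predictors will use a pair of predictions that violates (\ref{eq:feasible})
and toss a coin to decide who makes which.
This turns $S_n$ into a martingale.
We will show that Sceptic cannot afford its long excursions.

\begin{lemma}\label{lem:step}
  If $(\eta,z)$ is not feasible, there are $\gamma_1,\gamma_2\in\Gamma$ and $\delta>0$
  such that for every $\lambda\in\Sigma$ some $\omega\in\Omega$ satisfies
  \[
    m(\omega)-\lambda(\omega)+\eta s(\omega)^2+\delta\le z\rho(\omega).
  \]
\end{lemma}

\begin{proof}
  For some pair of predictions, $\phi:=m+\eta s^2-z\rho\notin\Sigma$.
  As $\Sigma$ is closed, $\phi+\delta\notin\Sigma$ for some $\delta>0$.
  So $\phi+\delta$ dominates no $\lambda\in\Sigma$.
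\end{proof}

The next lemma is an elementary discrete version of a known tail estimate
for quadratic variation (cf.\ \cite{AGY}).

\begin{lemma}\label{lem:tail}
  Let $(x_n)$ be a martingale with $x_0=1$ and $|x_n-x_{n-1}|\le1/2$.
  Suppose $\tau:=\min\{n:x_n\le0\}$ is finite almost surely,
  and set $Q:=\sum_{n=1}^\tau(x_n-x_{n-1})^2$.
  Then $\Prob(Q\ge R^2)\ge1/(6R)$ for all $R\ge1$.
\end{lemma}

\begin{proof}
  Let $\kappa$ be the first time when $x_n\ge2R$.
  The martingale stopped at $\min(\kappa,\tau)$ is bounded,
  so $1\le(2R+1/2)\Prob(\kappa<\tau)$, and $\Prob(\kappa<\tau)\ge1/(3R)$.

  Condition on the history up to time $\kappa<\tau$.
  Let $\nu$ be the first $n>\kappa$ at which
  either $n=\tau$ or $\sum_{i=\kappa+1}^n(x_i-x_{i-1})^2\ge R^2$.
  By the orthogonality of increments and Fatou's lemma,
  the conditional mean of $(x_\nu-x_\kappa)^2$ is at most $R^2+1/4\le2R^2$.
  If $Q<R^2$, then $\nu=\tau$ and $(x_\nu-x_\kappa)^2\ge4R^2$.
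  So $Q<R^2$ has conditional probability at most $1/2$.
\end{proof}

\begin{lemma}\label{lem:block}
  Suppose the test diverges.
  Fix a randomized strategy for Sceptic, $c>1$, and $\epsilon>0$.
  Every record of finite length $n_0$ has a finite extension, of length $N$ say,
  for which the event
  \[
    A_N:=\{W_n\ge cg(V_n)\text{ for all }n=n_0,\ldots,N\}
  \]
  has probability at most $\epsilon$.
\end{lemma}

\begin{proof}
  Suppose, to the contrary, that this probability exceeds $\epsilon$ for every finite extension.

  \emph{A random extension.}
  Since the test diverges, $\mu(g'(v))>0$ for all $v>0$.
  For $k=2,3,\ldots$ put
  \[
    \theta_k:=\min\bigl(\mu(g'(k))/2,\,1\bigr).
  \]
  The pair $(\theta_k,g'(k))$ is not feasible.
  Let $\gamma_{1,k}$, $\gamma_{2,k}$, and $\delta_k$ be given by Lemma~\ref{lem:step}.

  We extend the record using fair coins independent of Sceptic's randomness.
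  At step $n>n_0$ let $k=k(n):=\lfloor V_{n-1}\rfloor+2$.
  The Predictors will announce $\gamma_{1,k}$ and $\gamma_{2,k}$ in one of the two possible orders.
  For each order, take the mean of $\ell(\cdot,\tilde\gamma_n)$ over Sceptic's randomness
  given $A_{n-1}$, with the record so far held fixed.
  Let $\lambda\in\Sigma$ be the average of these two means.
  Choose $\omega_n$ for this $\lambda$ as in Lemma~\ref{lem:step},
  and then toss a coin to choose the order.

  The resulting record is a function of the coins alone.
  The $n$th toss affects the sign of $s_n$ but not $m_n$, $s_n^2$, or $\rho_n$.
  In particular, $(S_n)_{n\ge n_0}$ is a martingale with respect to the coins.
  Since $V_n<k(n)$, concavity gives
  \begin{equation}\label{eq:slope}
    g'(k(n))\rho_n\le g(V_n)-g(V_{n-1}).
  \end{equation}
  For $n\ge n_0$ define
  \begin{align*}
    H_n&:=(c-1)g(V_n)+\sum_{i=n_0+1}^n\left(\theta_{k(i)}s_i^2+\delta_{k(i)}\right),\\
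    Y_n&:=Z_n+S_n-cg(V_n)+H_n.
  \end{align*}
  The sequence $H_n$ is nonnegative and nondecreasing, and depends only on the coins.
  It always tends to infinity:
  either $V_n\to\infty$, or $k(n)$ is eventually constant and $\sum_i\delta_{k(i)}=\infty$.
  Let $\tau$ be the first $n>n_0$ with $S_n\le S_{n_0}-1$, and put $H_\infty:=\infty$.

  \emph{The mean of $H_\tau$ is finite.}
  Below, $\E$ is taken over both sources of randomness.
  Given the tosses before step $n$,
  the mean of $\mathbf 1_{A_{n-1}}(Y_n-Y_{n-1})$ equals the probability of $A_{n-1}$ times
  \[
    m_n-\lambda(\omega_n)+\theta_{k(n)}s_n^2+\delta_{k(n)}-\bigl(g(V_n)-g(V_{n-1})\bigr).
  \]
  This is nonpositive by Lemma~\ref{lem:step} and (\ref{eq:slope}).
  Let $\sigma$ be the first $n\ge n_0$ with $W_n<cg(V_n)$,
  and let $T:=\min(\tau,\sigma,N)$ for some $N\ge n_0$.
  For $n>n_0$ we have $\{\sigma\ge n\}=A_{n-1}$,
  and $\{\tau\ge n\}$ is determined by the tosses before step $n$.
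  Summing over $n$ gives $\E Y_T\le\E Y_{n_0}$.

  The quantity $W_n-cg(V_n)$ is bounded at $n=n_0$,
  is nonnegative for $n_0\le n<\sigma$,
  and changes by at most $1+cg(1)$ in one step.
  So at time $T$ it is bounded below by a constant independent of $N$.
  Moreover $S_T\ge S_{n_0}-3/2$, so that
  \[
    Z_T+S_T=W_T-(|S_T|-S_T)\ge W_T-2|S_{n_0}|-3.
  \]
  Hence $Y_T-H_T$ is bounded below, and $\E H_T\le C$ with $C$ independent of $N$.

  Whatever the tosses, $A_N$ has probability greater than $\epsilon$,
  and on $A_N$ we have $T=\min(\tau,N)$.
  Therefore $\epsilon\,\E H_{\min(\tau,N)}\le C$.
  By monotone convergence, $\E H_\tau<\infty$.
  In particular, $\tau<\infty$ almost surely.

  \emph{The mean of $H_\tau$ is infinite.}
  Let $Q:=\sum_{i=n_0+1}^\tau s_i^2$.
  For $j$ with $v_j\ge2$ put
  \[
    t_j:=\min(\mu_{j+1}/2,\,1),\qquad R_j:=\sqrt{2^j/t_j}\ge1.
  \]
  Suppose $Q\ge R_j^2$.
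  If $V_\tau\ge v_j$, then $H_\tau\ge(c-1)2^j$.
  Otherwise $k(i)\le v_j+2\le v_{j+1}$ for $n_0<i\le\tau$,
  so $\theta_{k(i)}\ge t_j$ and $H_\tau\ge t_jQ\ge2^j$.
  In both cases $H_\tau\ge b2^j$, where $b:=\min(c-1,1)$.
  Lemma~\ref{lem:tail}, applied to $x_n:=1+S_{n_0+n}-S_{n_0}$, now gives
  \[
    \E H_\tau
    \ge\sum_{j:\,v_j\ge2}b2^{j-1}\,\Prob\left(H_\tau\ge b2^j\right)
    \ge\sum_{j:\,v_j\ge2}\frac{b2^{j-1}}{6R_j}
    =\frac b{12}\sum_{j:\,v_j\ge2}\sqrt{2^jt_j}.
  \]
  The sequence $\mu_j$ is nonincreasing,
  so either $t_j=1$ for all $j$ or $t_j=\mu_{j+1}/2$ for all large $j$.
  As (\ref{eq:series}) fails, the last series diverges in both cases.
  This contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  Fix a triple at which $\rho$ is positive, and start from the empty record.
  For $i=1,2,\ldots$, append this triple and then extend the record
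  by Lemma~\ref{lem:block} with $c:=1+1/i$ and $\epsilon:=2^{-i}$.
  The resulting infinite record has $V_N\to\infty$.
  By the Borel--Cantelli lemma, almost surely, for all large $i$
  the $i$th block contains a time $n$ with $W_n<(1+1/i)g(V_n)$.
\end{proof}

\section{Speeds in specific games}
\label{sec:specific}

When the modulus behaves like a power, constant factors do not affect the test,
and it becomes an exact criterion.

\begin{lemma}\label{lem:power}
  Let $\beta\ge1$ and $\alpha:=\beta/(1+\beta)$.
  Suppose $\mu(z)/z^\beta$ stays between two positive constants as $z\to0$.
  For any speed $g$ the following are equivalent:
  the test converges; (\ref{eq:power}) holds; $g$ is attainable.
\end{lemma}

\begin{proof}
  Put $h:=1+\beta/2$ and
  \[
    J_T:=\int_1^Tg^{(1+\beta)/2}v^{-h}\,dv,
    \qquad
    K:=\int_1^\infty(g')^hg^{-1/2}\,dv.
  \]
  Condition (\ref{eq:power}) says that $J_\infty<\infty$.
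  If $g'$ has a positive limit, the test diverges and $J_\infty=\infty$.
  Otherwise the test converges if and only if $K<\infty$.
  Since $g'\le g/v$, we have $K\le J_\infty$.
  Conversely, integration by parts and H\"older's inequality give
  \begin{align*}
    J_T
    &\le\frac2\beta g(1)^{(1+\beta)/2}
      +\frac{1+\beta}\beta\int_1^Tg^{(\beta-1)/2}\,g'\,v^{-\beta/2}\,dv\\
    &\le\frac2\beta g(1)^{(1+\beta)/2}
      +\frac{1+\beta}\beta K^{1/h}J_T^{1-1/h}.
  \end{align*}
  So $J_T$ is bounded if $K<\infty$. This proves the first equivalence.

  Condition (\ref{eq:power}) is unchanged when $g$ is multiplied by a constant.
  If it holds, apply Theorem~\ref{thm:main}(a) to $2g$.
  If it fails, apply Theorem~\ref{thm:main}(b) to $g/2$.
\end{proof}

For $\beta=1$, condition (\ref{eq:power}) is (\ref{eq:hirsch}).
In the two computations below, $d:=|\gamma_1-\gamma_2|$.

\subsection*{The absolute-loss game}

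\begin{proof}[Proof of Proposition~\ref{prop:absolute}]
  The midpoint of $\gamma_1$ and $\gamma_2$ has loss $m-e$, where $e:=d/2-|s|\ge0$.

  \emph{The bounded game.}
  Here $d^2-4s^2=2e(d+2|s|)\le4e$.
  For $z\le1/4$ this gives $m+4zs^2-zd^2\ge m-e$, so $(4z,z)$ is feasible.
  Conversely, every $\lambda\in\Sigma$ satisfies $\lambda(\gamma_1)+\lambda(\gamma_2)\ge d$.
  At the outcomes $\gamma_1$ and $\gamma_2$ we have $m=d/2$ and $s^2=d^2/4$,
  so feasibility of $(\eta,z)$ requires $\eta\ge4z$.
  Thus $\mu(z)=4z$ for $z\le1/4$, and Lemma~\ref{lem:power} applies with $\beta=1$.

  \emph{The unbounded game} (here $\ell$ and $\rho$ are unbounded).
  Necessity follows from the bounded case:
  if the other players stay in $[0,1]$,
  clipping Sceptic's predictions to $[0,1]$ can only increase his lead.

  For sufficiency we prove (\ref{eq:explicit}) for $\epsilon\le1/2$ and $\eta_j=8z_j>0$.
  Keep $w_j$, $R_j$, $F_n$, $\Phi_n$, and $u$ from the proof of Proposition~\ref{prop:explicit},
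  and let Sceptic predict $\frac{1+u}2\gamma_n^{[1]}+\frac{1-u}2\gamma_n^{[2]}$.
  This mixes the midpoint, with weight $1-|u|\ge1/2$, and one of the two predictions.
  Hence $Z_n-Z_{n-1}\ge-us_n+e_n/2$, where $e_n$ is the value of $e$ at step $n$.

  Let $u_j$ be the $j$th summand in (\ref{eq:u}).
  Consider the change at step $n$ in the $j$th term of $F_n(S_n)$, minus $u_js_n$.
  This is nonnegative if $j$ was already dead,
  and equals $\eta_js_n^2$ if $j$ stays live.
  If $j$ dies, it equals
  \[
    3w_j|S_n|-2\eta_jS_{n-1}S_n+\eta_jS_{n-1}^2\ge w_j|S_n|\ge y_j.
  \]
  So $\Phi_n$ is nondecreasing, and it gains at least $y_j$ when $j$ dies.
  While $j$ stays live, it gains at least $e_n/2+\eta_js_n^2$ at each step.
  Recall that $w_j\le1/2$.
  If $e_n\ge R_j$, the gain is at least $y_j$.
  If $e_n<R_j$, then $e_n/2\ge\eta_je_n^2$, and the gain is at least
  $\eta_j(e_n^2+s_n^2)\ge\eta_j\rho_n/8=z_j\rho_n$.
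  This proves (\ref{eq:explicit}).

  The proof of Theorem~\ref{thm:main}(a) now goes through with $8z$ in place of $\mu(z)$.
  Under (\ref{eq:hirsch}) the resulting test converges for $2g$, because $g'\le g/v$.
  So $g$ is attainable.
\end{proof}

\begin{remark}
  The speed $\sqrt v$ fails only because the guarantee is required for all values of $V_N$ at once.
  Consider the bounded game, and let $v\ge289$ be given in advance.
  Use Proposition~\ref{prop:explicit} with a single index,
  $\epsilon=1/2$, $y=\sqrt v/17$, $z=2y/v$, and $\eta=4z$.
  It guarantees $W_N\ge\sqrt v/17-1/2$ whenever $V_N\ge v$.
\end{remark}

\subsection*{The penalized linear game}

\begin{proof}[Proof of Proposition~\ref{prop:penalized}]
  The loss is convex in $\gamma$ and ranges over an interval of length $1$,
  so Section~\ref{sec:test} applies after a shift, which does not affect $\mu$.
  Put $B:=2^{-q}/q$.
  By Clarkson's inequality,
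  \[
    \left|\frac{\gamma_1+\gamma_2}2\right|^q+\left|\frac{\gamma_1-\gamma_2}2\right|^q
    \le\frac{|\gamma_1|^q+|\gamma_2|^q}2,
  \]
  the midpoint has loss at most $m-Bd^q$.
  The penalty $|\gamma|^q/q$ has slope at most $1/2$ in absolute value, so $|s|\ge d/4$.
  Hence $(\eta,z)$ is feasible if $Bd^q+\eta d^2/16\ge zd^r$ for all $d\in(0,1]$.

  For the predictions $\pm d/2$,
  the function in (\ref{eq:feasible}) is the constant $Bd^q+\eta d^2/4-zd^r$.
  Since $\ell(1,\gamma)+\ell(-1,\gamma)\ge0$ for all $\gamma$,
  feasibility requires this constant to be nonnegative.
  Thus $4M(z)\le\mu(z)\le16M(z)$, where
  \[
    M(z):=\sup_{0<d\le1}\left(zd^{r-2}-Bd^{q-2}\right).
  \]
  The substitution $d=z^{1/(q-r)}t$ shows that, for small $z$,
  $M(z)$ is a positive constant times $z^\beta$ with $\beta:=(q-2)/(q-r)\ge1$.
  It remains to apply Lemma~\ref{lem:power}.
\end{proof}

\section{Speeds in general convex games}
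\label{sec:general}

\subsection*{Linear speeds}

Let $z^*$ be the largest $z$ for which $(0,z)$ is feasible.

\begin{proposition}\label{prop:linear}
  For $z>0$, the speed $g(v)=zv$ is attainable if and only if $z\le z^*$.
\end{proposition}

\begin{proof}
  If $z\le z^*$, Sceptic can choose $\tilde\gamma_n$ with loss at most $m-z\rho+2^{-n}$.
  This is the strategy of Proposition~6 in \cite{DV}.
  If $z>z'>z^*$, then $\mu(z')>0$, and the test diverges for the speed $z'v$.
\end{proof}

The lower Hellinger distance of \cite{DV} can be written as
$\underline D^{[0]}=4\sup\{t:m-t\in\Sigma\}$.
If it is not identically zero, the discrepancy $\underline D^{[0]}/4$ has $z^*=1$.
So the coefficient $1/4$ in the lead $\frac14\sum_n\underline D^{[0]}$ obtained in \cite{DV}
is optimal in every such game.

The version of Jeffreys's law for convex games in \cite{DV}
measures disagreement by the difference between the realized losses.
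For the square of this difference there are only two possibilities.

\begin{proposition}
  Let $\rho=(\ell(\omega,\gamma_1)-\ell(\omega,\gamma_2))^2$.
  If $\Sigma$ is perfectly mixable, meaning that $e^{-\eta\Sigma}$ is convex for some $\eta>0$,
  then some linear speed is attainable.
  Otherwise the attainable speeds are exactly those satisfying (\ref{eq:hirsch}).
\end{proposition}

\begin{proof}
  Since $\rho=4s^2$, the pair $(\eta,z)$ is feasible if and only if $z-\eta/4\le z^*$.
  So $\mu(z)=4\max(z-z^*,0)$.
  By Proposition~\ref{prop:linear} and Lemma~\ref{lem:power},
  it suffices to check the standard fact that $z^*>0$ is equivalent to perfect mixability.

  As $\Sigma$ is closed, $e^{-\eta\Sigma}$ is convex if and only if it is midpoint convex.
  This in turn holds if and only if, for all $\gamma_1,\gamma_2$,
  \[
    -\frac1\eta\ln\frac{e^{-\eta\ell(\cdot,\gamma_1)}+e^{-\eta\ell(\cdot,\gamma_2)}}2
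    =m-\frac1\eta\ln\cosh(\eta s)\in\Sigma.
  \]
  For $|s|\le1/2$, the term $\eta^{-1}\ln\cosh(\eta s)$ is at most $\eta s^2/2$
  and at least a positive multiple of $s^2$.
  The upper bound shows that $z^*>0$ implies mixability with $\eta=8z^*$,
  and the lower bound gives the converse.
\end{proof}

\subsection*{There are no slow Jeffreys theorems}

Among all the cases where (\ref{eq:qualitative}) can be guaranteed,
that of Proposition~\ref{prop:absolute} is the slowest.

\begin{proposition}
  If Sceptic has a strategy that guarantees (\ref{eq:qualitative}),
  then every speed satisfying (\ref{eq:hirsch}) is attainable.
\end{proposition}

\begin{proof}
  Suppose first that $\mu(z)<\infty$ for some $z>0$.
  By convexity, $\mu(z)=O(z)$ as $z\to0$.
  If $g$ satisfies (\ref{eq:hirsch}), then $g'\to0$,
  and the bound $g'\le g/v$ shows that the test converges for $2g$.
  So $g$ is attainable.

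  Now suppose that $\mu(z)=\infty$ for all $z>0$.
  We construct a play that violates (\ref{eq:qualitative}), against any strategy.
  Set $U_n:=Z_n+S_n^2$, so that $W_n\le U_n+1/4$.
  Fix a triple at which $\rho$ takes a value $\rho^*>0$.
  If it is played with the predictions ordered so that $S_{n-1}s_n\le0$,
  then $U$ increases by at most $2$.

  The play consists of blocks $j=1,2,\ldots$.
  In block $j$ use the predictions and the number $\delta$
  given by Lemma~\ref{lem:step} for the pair $(1,2^{-j})$.
  At each step, choose $\omega_n$ as in that lemma,
  with $\lambda$ the average of the loss functions of Sceptic's replies to the two orders.
  Averaged over the two orders, $U_n-U_{n-1}$ equals
  \[
    m_n-\lambda(\omega_n)+s_n^2\le2^{-j}\rho_n-\delta.
  \]
  Use an order for which $U_n-U_{n-1}$ is at most this average.
  End the block as soon as $V$ has grown by at least $1$ within it.
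  If this has not happened after $\lceil2/\delta\rceil$ steps,
  play the fixed triple once and end the block.

  Over block $j$, $V$ grows by at least $\rho^*$ and $U$ grows by at most $2^{1-j}$.
  So $V_N\to\infty$, while $W_N$ is bounded above at the ends of the blocks.
\end{proof}

\end{document}
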